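# Pole broadening and controller order in quadratic-exponential control of linear quantum stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the order of optimal linear time invariant measurement-based controllers for a stable open quantum harmonic oscillator. The cost is the frequency-domain growth rate of a quadratic-exponential functional with risk sensitivity parameter $\theta$. In classical risk-sensitive control, the order of the plant suffices. We prove that no finite order suffices in the quantum problem if the actuator matrix is nonzero, the Kalman filter has a simple pole which is not a plant pole, the state and control weights lie outside a null set, and $\theta$ is sufficiently small. The optimal controller is then an infinite cascade, and the filter pole is broadened into a multivalued singularity whose limiting shape is found in closed form. The excess cost of the best controller of order $k$ lies between $\theta^{c_1k}$ and $\theta^{c_2k}$ for all $k$ not less than the plant order, so no synthesis method can converge factorially in the order. For plants with one sensor and one penalised plant variable, we also give explicit conditions under which, at every $\theta$, every admissible finite-dimensional controller is improved by one additional state.

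## Abbreviations

| | |
|---|---|
| ARE | algebraic Riccati equation |
| LQG | linear-quadratic-Gaussian |
| LTI | linear time invariant |
| OQHO | open quantum harmonic oscillator |
| QEF | quadratic-exponential functional |

## 1. Introduction

Open quantum harmonic oscillators (OQHOs) are the basic models of linear quantum control [1, 2]. Their variables obey linear stochastic equations but do not commute. With a mean square cost, noncommutativity does not affect the architecture of optimal measurement-based feedback, which consists of a Kalman filter and a static gain.

Classical risk-sensitive control has a similar architecture. The optimal controller is found from two Riccati equations and has the order of the plant [3, 4, 5, 6]. Finite-dimensional solutions also exist for the quantum criteria which use time-ordered exponentials [7, 8].

The quadratic-exponential functional (QEF) uses the ordinary operator exponential and thereby bounds the tail distribution of the accumulated cost [9]. Its growth rate has a frequency-domain representation involving trigonometric functions of the commutator spectrum [10]. Vladimirov, James and Petersen [11] posed the minimisation of this rate by measurement-based controllers of the plant order and derived first-order necessary conditions. Vladimirov and Petersen [12] then computed the rate in state space by means of an infinite cascade of classical systems with factorially decaying weights, and proposed control synthesis as an application. The cascade was subsequently used for optimality conditions in coherent control [13].

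These works leave a structural question open. Is the infinite cascade only a device for evaluating the cost, or must the controller contain one? If it must, how many states does a given accuracy require? We answer these questions for stable plants and linear time invariant (LTI) controllers in two regimes.

The first regime allows any number of modes, sensors and actuators, and requires the risk sensitivity parameter $\theta$ to be sufficiently small. Suppose the actuator matrix is nonzero and the Kalman filter has a simple pole $s_0$ which is not a plant pole. Then the following hold for almost all positive definite state and control weights.

- The optimal controller is irrational. In the optimal closed loop, on the scale $s=s_0+\theta z$ and in the limit $\theta\to0$, the pole $1/z$ is replaced by the multivalued inverse $y(z)$ of
$$z=\frac1y-\alpha-\frac{\gamma}{\beta^2}\Big(\frac1y-\beta\cot(\beta y)\Big),$$
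where $\alpha,\beta,\gamma$ are computed from the linear-quadratic-Gaussian (LQG) solution.
- For a plant of order $n$, the excess cost of the best controller of order $k\geqslant n$ lies between $\theta^{c_1k}$ and $\theta^{c_2k}$, with $c_1,c_2>0$ independent of $k$ and $\theta$. Hence, as $\varepsilon\to0$, the order needed for an excess cost $\varepsilon$ is $\ln\varepsilon/\ln\theta$ up to constant factors.

The second regime allows any $\theta$ and concerns plants with one sensor and one penalised plant variable. Under explicit nondegeneracy conditions, an admissible finite-dimensional controller can be improved by adding one state, unless the closed-loop commutator spectrum is identically traceless. A further explicit condition excludes this exception and covers position control of a damped oscillator.

Irrational optimal controllers for rational plants are known in mixed $\mathcal H_2/\mathcal H_\infty$ and decentralised $\mathcal H_\infty$ control from the work of Megretski [14, 15]. Here they are caused by noncommutativity. Our lower bound is a quantitative two-scale version of Gonchar's principle that very fast rational approximation forces single-valuedness [16].

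Section 2 specifies the plant and the controllers. Section 3 defines the cost and establishes two properties of its integrand. Section 4 constructs the optimal controller for small $\theta$. Section 5 finds the shape of the broadened pole, and Section 6 bounds the cost of finite order. Section 7 treats arbitrary $\theta$. Section 8 gives two examples, and Section 9 concludes.

## 2. Open quantum harmonic oscillators with measurement-based feedback

As in [11], the plant has $n$ self-adjoint variables $X$ with $[X,X^{\rm T}]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. It is governed by
$$dX=(AX+EU)dt+BdW,\qquad dY=CXdt+DdW. \tag{1}$$
Here $U$ is an $\mathbb R^d$-valued control and $Y$ is an $\mathbb R^r$-valued observation. The $m$-channel quantum Wiener process $W$ is in the vacuum state and has the Ito matrix
$$\Omega=I_m+iJ,\qquad J=\mathbf J\otimes I_{m/2},\qquad \mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
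The real matrices in (1) satisfy the physical realisability and nondemolition conditions
$$A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0,\qquad \Theta C^{\rm T}+BJD^{\rm T}=0,\qquad DJD^{\rm T}=0, \tag{2}$$
and $D$ has full row rank. The penalised process is $V=NX+KU$, of dimension $\nu$, with $K$ of full column rank. Rescaling $Y$ and $U$, we assume that $DD^{\rm T}=I_r$ and $K^{\rm T}K=I_d$.

For a matrix function $F$, we write $F^\sim(s):=F(-s)^{\rm T}$. If $aw+wa^{\rm T}+u=0$, then
$$(sI-a)^{-1}u(-sI-a^{\rm T})^{-1}=(sI-a)^{-1}w+w(-sI-a^{\rm T})^{-1}. \tag{3}$$
This identity also underlies the system transposition in [12]. Put
$$R:=(sI_n-A)^{-1},\qquad H_1:=NRE+K,\qquad H_2:=CRB+D.$$

Throughout, $A$ is Hurwitz and $H_1$ has full column rank on $i\mathbb R$. The latter holds if $[N\ K]$ has full column rank or if $E=0$. The function $H_2$ automatically has full row rank on $i\mathbb R$. Indeed, $H_2=DH$, where $H:=I_m+C_0RB$ and $\Theta C_0^{\rm T}=-BJ$, and (2), (3) give $HJH^\sim=J$.

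A controller of order $k$ is a strictly proper real LTI system with $k$ states, input $dY$ and output $U$. Its transfer function is denoted by $\mathcal K$. It is stabilising if the closed-loop dynamics matrix is Hurwitz. We denote by $F$ the closed-loop transfer function from $dW$ to $V$, and by
$$\Phi:=FF^\sim,\qquad \Psi:=FJF^\sim \tag{4}$$
the covariance and commutator spectra of $V$. The symbol $|\cdot|$ is the Frobenius norm, and
$$\|F\|_2^2:=\frac1{2\pi}\int_{\mathbb R}|F(i\lambda)|^2d\lambda,\qquad \|F\|_\infty:=\sup_{\lambda\in\mathbb R}|F(i\lambda)|.$$

## 3. Quadratic-exponential functional growth rate and its gradient

For arbitrary square complex matrices $\Phi,\Psi$, let
$$\Delta(\Phi,\Psi):=\det(\cos\Psi-\Phi\,\mathrm{sinc}\,\Psi),\qquad f:=-\ln\Delta,$$
where $\mathrm{sinc}\,t=(\sin t)/t$. Similarly, $\mathrm{tanc}\,t=(\tan t)/t$. A stabilising controller is *admissible* for a given $\theta>0$ if
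$$\theta\sup_{s\in i\mathbb R}\lambda_{\max}(\Phi\,\mathrm{tanc}(\theta\Psi))<1. \tag{5}$$
Its cost is
$$\Upsilon_\theta:=\frac1{4\pi}\int_{\mathbb R}f(\theta\Phi(i\lambda),\theta\Psi(i\lambda))\,d\lambda. \tag{6}$$
This is the expression given in [10, 11] for the growth rate of $\ln\mathbf E\exp(\frac\theta2\int_0^TV^{\rm T}Vdt)$. We take (5), (6) as the definition of the control problem and do not require $\Psi$ to be nonsingular. Let $\upsilon_k(\theta)$ be the infimum of (6) over admissible controllers of order at most $k$, and let $\upsilon_\infty(\theta):=\inf_k\upsilon_k(\theta)$.

Define matrix functions $f_1,f_2$ by $df=\mathrm{Tr}(f_1d\Phi+f_2d\Psi)$. They are entire functions divided by $\Delta$. Up to second-order terms, $f_1=I+\Phi$ and $f_2=\Psi$.

The function $\varphi(F):=f(FF^*,FJF^*)$ is real on the set $\mathfrak A$ of matrices $F$ satisfying $\lambda_{\max}(FF^*\mathrm{tanc}(FJF^*))<1$. This set contains the open unit ball, and
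$$d\varphi=2\mathrm{Re}\,\mathrm{Tr}\big((f_1F+f_2FJ)dF^*\big). \tag{7}$$

**Lemma 1.** *There is $\epsilon_0>0$ such that, for all $|F_0|\leqslant\epsilon_0$ and $F\in\mathfrak A$,*
$$\varphi(F)-\varphi(F_0)-d\varphi(F_0)[F-F_0]\geqslant\tfrac12|F-F_0|^2.$$
*If also $|F|\leqslant\epsilon_0$, the left-hand side is at most $\frac32|F-F_0|^2$.* □

*Proof.* We first show that $\varphi(F)\geqslant|F|^2$ on $\mathfrak A$. Let $\Phi=FF^*$ and $\Psi=FJF^*$. The Hermitian matrix $t\,\mathrm{tanc}(t\Psi)$ increases with $t$, so
$$D_t:=(I-t\Phi\,\mathrm{tanc}(t\Psi))\cos(t\Psi)$$
is nonsingular for $0\leqslant t\leqslant1$. As in [10, 12], the identity $D_t''=-D_t\Psi^2$ shows that $u:=-D_t^{-1}D_t'$ solves $u'=u^2+\Psi^2$ with $u(0)=\Phi$. Hence the matrices $u_\pm:=u\pm i\Psi$ are Hermitian, and
$$u_\pm'=\tfrac12(u_\mp u_\pm+u_\pm u_\mp),\qquad u_\pm(0)=F(I\pm iJ)F^*\succcurlyeq0.$$
Each $u_\pm(t)$ is therefore congruent to its initial value. It follows that $\mathrm{Tr}\,u'=\mathrm{Tr}(u_+u_-)\geqslant0$ and
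$$\varphi(F)=\int_0^1\mathrm{Tr}\,u\,dt\geqslant\mathrm{Tr}\,\Phi=|F|^2.$$

Thus $e(F):=\varphi(F)-|F|^2$ is nonnegative on $\mathfrak A$. Near the origin it is real analytic and $O(|F|^4)$. Choose $\delta\in(0,1)$ so that its Hessian has norm at most $1$ for $|F|\leqslant\delta$, and let $\epsilon_0\leqslant\delta/2$.

If $|F|\leqslant\delta$, the first-order Taylor remainder of $e$ at $F_0$ has modulus at most $\frac12|F-F_0|^2$. If $|F|>\delta$, then $|F-F_0|\geqslant\delta/2$, and the remainder is at least $-O(\epsilon_0^4)-O(\epsilon_0^3)|F-F_0|$. This exceeds $-\frac12|F-F_0|^2$ for small $\epsilon_0$. Adding the remainder $|F-F_0|^2$ of the quadratic term proves the lemma. ∎

Near a simple pole, $\Phi$ and $\Psi$ are dominated by rank-one matrices with a common range. The gradient at such matrices involves the functions
$$\kappa(t):=\frac1t-\cot t,\qquad \sigma(t):=\frac{\kappa(t)}t=\frac13+O(t^2).$$

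**Lemma 2.** *Let $u,g,h\in\mathbb C^\nu$, evaluate $\kappa,\sigma$ at $t:=h^{\rm T}u$, and put $\omega:=1-(g+\kappa h)^{\rm T}u$. Then, as meromorphic functions,*
$$f_1(ug^{\rm T},uh^{\rm T})=I+\frac{u(g+\kappa h)^{\rm T}}\omega,\qquad f_2(ug^{\rm T},uh^{\rm T})=\frac{u\big(\kappa g+(1-2\sigma g^{\rm T}u)h\big)^{\rm T}}\omega. \tag{8}$$
□

*Proof.* It suffices to consider small $u$. Let $c(t):=t\cot t=1-t\kappa(t)$. Then
$$f=-\ln\det(c(\Psi)-\Phi)-\mathrm{Tr}\ln\mathrm{sinc}\,\Psi.$$
Since $(\ln\mathrm{sinc})'=-\kappa$, cyclicity of the trace gives
$$f_1=(c(\Psi)-\Phi)^{-1},\qquad f_2=\kappa(\Psi)-dc(\Psi)[f_1].$$
At $\Psi=uh^{\rm T}$ we have $c(\Psi)=I-\kappa uh^{\rm T}$ and $\kappa(\Psi)=\sigma uh^{\rm T}$. Hence $f_1=I+uw^{\rm T}$, where $w:=(g+\kappa h)/\omega$ and $1+w^{\rm T}u=1/\omega$.

For $j\geqslant2$, the derivative of $\Psi^j$ in the direction $I+uw^{\rm T}$ equals
$$jt^{j-2}uh^{\rm T}+t^{j-1}uw^{\rm T}+(j-1)t^{j-2}(w^{\rm T}u)uh^{\rm T}.$$
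Summation over the Taylor series of $c$ yields
$$f_2=u\big(\kappa w+(2\sigma+\kappa'/\omega)h\big)^{\rm T}.$$
Substituting $\kappa'=1+\kappa^2-2\sigma$ and $\sigma t=\kappa$ gives (8). ∎

## 4. Infinite cascade representation of the optimal controller

Under the assumptions of Section 2, the two algebraic Riccati equations (AREs) of LQG control have stabilising solutions $P,\Sigma$ [17, Chapters 13, 14]. We write them as
$$A_fP+PA_f^{\rm T}+B_fB_f^{\rm T}=0,\quad A_f:=A-LC,\quad B_f:=B-LD,\quad L:=PC^{\rm T}+BD^{\rm T},$$
$$A_c^{\rm T}\Sigma+\Sigma A_c+N_c^{\rm T}N_c=0,\quad A_c:=A-EG,\quad N_c:=N-KG,\quad G:=E^{\rm T}\Sigma+K^{\rm T}N.$$
Let $R_f:=(sI-A_f)^{-1}$, $R_c:=(sI-A_c)^{-1}$ and
$$p(s):=\det(sI-A_f)\det(sI-A_c).$$

We use the Youla parameterisation [17, Chapter 12]. The stabilising controllers are obtained by adding to the LQG control the output of a stable strictly proper real rational system $Q$ driven by the filter innovations. Each of $\mathcal K$ and $Q$ is a linear fractional transform of the other by a system of order $n$, so their McMillan degrees differ by at most $n$. The closed loop is
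$$F=NR_fB_f+ST_3,\qquad S:=N_cR_cL+T_2Q, \tag{9}$$
where $T_2:=N_cR_cE+K$ and $T_3:=CR_fB_f+D$. We also admit irrational $Q\in\mathcal H_2$ with a real impulse response, subject to (5), and write $\Upsilon_\theta(Q)$ for the cost.

The first two equations in (2) remain valid with $A_f,B_f$ in place of $A,B$. Together with (3) and the AREs, they give
$$R_fB_fT_3^\sim=PR_f^\sim C^{\rm T},\qquad R_fB_fJT_3^\sim=\Theta R_f^\sim C^{\rm T},\qquad T_2^\sim N_cR_c=E^{\rm T}R_c^\sim\Sigma,$$
$$T_2^\sim T_2=I_d,\qquad T_3T_3^\sim=I_r,\qquad T_3JT_3^\sim=0.$$
Consequently,
$$\begin{aligned}
\Phi&=(N+SC)R_fPN^{\rm T}+NPR_f^\sim(N+SC)^\sim+SS^\sim,\\
\Psi&=(N+SC)R_f\Theta N^{\rm T}+N\Theta R_f^\sim(N+SC)^\sim,\\
M&:=FT_3^\sim=NPR_f^\sim C^{\rm T}+S,\qquad \Gamma:=FJT_3^\sim=N\Theta R_f^\sim C^{\rm T}.
\end{aligned} \tag{10}$$
By (7), the first variation of the cost is $\frac\theta{2\pi}\mathrm{Re}\int\mathrm{Tr}(\chi\,\delta Q^*)d\lambda$, where
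$$\chi:=T_2^\sim\big(f_1(\theta\Phi,\theta\Psi)M+f_2(\theta\Phi,\theta\Psi)\Gamma\big). \tag{11}$$
Let $M_0$ be the value of $M$ at $Q=0$. At $\theta=0$ we have $\chi=T_2^\sim M_0+Q$, and $T_2^\sim M_0$ has no poles in the left half-plane.

For small $\rho>0$, let $\mathcal C_\rho$ be the Riemann sphere without the closed discs of radius $\rho$ about the roots of $p$.

**Theorem 1.** *There are a constant $c>0$ and strictly proper real rational functions $Q_j$, with $p^{2j}Q_j$ polynomial and $\|Q_j\|_2+\|Q_j\|_\infty\leqslant c^j$, such that*
$$Q_\theta:=\sum_{j=1}^{\infty}\theta^jQ_j \tag{12}$$
*has the following properties.*

(a) *For every sufficiently small $\rho$, the functions $Q_\theta(s)$ and $\chi_\theta(-s)$ are bounded and jointly holomorphic for $s\in\mathcal C_\rho$ and $\theta$ in a complex neighbourhood of zero. Here $\chi_\theta$ is (11) evaluated at $Q_\theta$.*

(b) *For all sufficiently small $\theta>0$, the parameter $Q_\theta$ is admissible, and every admissible $Q$ satisfies*
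$$\Upsilon_\theta(Q)-\Upsilon_\theta(Q_\theta)\geqslant\frac\theta4\|Q-Q_\theta\|_2^2. \tag{13}$$
*If $\|Q\|_\infty\leqslant1$, then $Q$ is admissible and the left-hand side is at most $\theta\|Q-Q_\theta\|_2^2$. In particular, $Q_\theta$ is the unique global minimiser, and $\Upsilon_\theta(Q_\theta)=\upsilon_\infty(\theta)$.* □

*Proof.* Let $\mathcal B$ be the Banach space of bounded holomorphic $\mathbb C^{d\times r}$-valued functions on $\mathcal C_\rho$ which vanish at infinity. By the Schwarz lemma, its norm dominates $\|\cdot\|_2$ and $\|\cdot\|_\infty$ up to a constant.

For a bounded holomorphic function on $\mathcal C_\rho\cap(-\mathcal C_\rho)$ vanishing at infinity, let $[\cdot]_+$ be the sum of the principal parts of its Laurent expansions about the left discs. This is a bounded linear map into $\mathcal B$. The remainder is holomorphic on $-\mathcal C_\rho$.

The map $(\theta,Q)\mapsto[\chi]_+$ is holomorphic near the origin of $\mathbb C\times\mathcal B$ and equals $Q$ at $\theta=0$. The implicit function theorem gives a holomorphic solution $Q_\theta$ of $[\chi]_+=0$ with $Q_0=0$. Cauchy's estimates bound its Taylor coefficients.

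To identify these coefficients, expand
$$\chi=T_2^\sim M_0+Q+\sum_{l\geqslant1}\theta^lT_2^\sim w_lT_3^\sim.$$
Here $w_l$ is a real linear combination of products of $l+1$ factors $F$, $l$ factors $F^\sim$ and copies of $J$. Thus $Q_j$ is determined recursively, is real rational and does not depend on $\rho$.

Suppose $p^{2i}Q_i$ is polynomial for all $i<j$. By (9), the $i$th Taylor coefficient of $F$ then has the denominator $p^{2i+1}$. A term of $w_l$ contributing to $Q_j$ contains $l+1$ such coefficients whose indices sum to at most $j-l$. Its other factors have no poles in the left half-plane. Its left half-plane denominator therefore divides $p^{2(j-l)+l+1}$, and hence $p^{2j}$. This proves the assertions on $Q_j$ and part (a).

For (b), take $\theta$ so small that $\|Q_\theta\|_\infty\leqslant\frac12$ and that $\sqrt\theta\|F\|_\infty\leqslant\epsilon_0$ whenever $\|Q\|_\infty\leqslant1$. Let $F_\theta$ be the closed loop for $Q_\theta$. Apply Lemma 1 to $\sqrt\theta F$ and $\sqrt\theta F_\theta$ at every frequency, noting that $|F-F_\theta|=|Q-Q_\theta|$. The linear term integrates to zero because $\chi_\theta$ is orthogonal to $\mathcal H_2$. This gives both inequalities. Applying the upper one to the partial sums of (12) proves the last equality. ∎

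Since the denominators in (12) are powers of $p$, the system $Q_\theta$ is organised as an infinite cascade of identical filters with the LQG poles. Each $Q_j$ is the stable part of a known rational function and can be found from a Sylvester equation. The next two sections show when the cascade cannot be replaced by a finite-dimensional system.

## 5. Broadening of a Kalman filter pole

Let $s_0$ be an eigenvalue of $A_f$ which is a simple root of $p$. Then
$$R_f(s)=\frac{\xi\eta^{\rm T}}{s-s_0}+\widetilde R(s),$$
where $\xi,\eta$ are right and left eigenvectors and $\widetilde R$ is holomorphic near $s_0$. Since $LC\xi=(A_c-s_0I+EG)\xi$, we have, at $s=s_0$ and for any matrix $Q$,
$$(N+SC)\xi=T_2(G\xi+QC\xi). \tag{14}$$
Define vectors in $\mathbb C^\nu$ by
$$g:=NP\eta,\quad h:=N\Theta^{\rm T}\eta,\quad v:=T_2(s_0)G\xi,\quad w_1:=M_0(s_0)C\xi,\quad w_2:=\Gamma(s_0)C\xi,$$
and numbers
$$\alpha:=g^{\rm T}w_1+h^{\rm T}w_2,\qquad \beta:=h^{\rm T}v,\qquad \gamma:=\beta(h^{\rm T}w_1+g^{\rm T}w_2)-2(g^{\rm T}v)(h^{\rm T}w_2). \tag{15}$$
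They specify the meromorphic function
$$Z(y):=\frac1y-\alpha-\gamma y\,\sigma(\beta y),\qquad y\in\mathbb C. \tag{16}$$
Let $y(z)$ be the branch of its inverse which vanishes at $z=\infty$. We also need
$$Q_*(y):=-yG\xi\,b(y),\qquad b(y):=(g+\kappa h)^{\rm T}M_0(s_0)+\big(\kappa g+(1-2y\sigma g^{\rm T}v)h\big)^{\rm T}\Gamma(s_0),$$
where $\kappa,\sigma$ are evaluated at $\beta y$. Since $b(y)C\xi=\alpha+\gamma y\sigma(\beta y)$,
$$G\xi+Q_*(y)C\xi=yZ(y)G\xi. \tag{17}$$

**Lemma 3.** *There are constants $a\geqslant1$ and $\rho\in(0,\frac12]$, and a closed discrete set $\mathcal E\subset\mathbb C$ containing the zeros and poles of $Z$, such that $y(z)$ is holomorphic and avoids $\mathcal E$ for $a\leqslant|z|<\infty$, and the following hold.*

(a) *For small $\theta>0$, the function $Q_\theta$ continues holomorphically from $\mathcal C_\rho$ to the annulus $a\theta\leqslant|s-s_0|\leqslant2\rho$, with a bound independent of $\theta$. As $\theta\to0$, $Q_\theta(s_0+\theta z)\to Q_*(y(z))$ locally uniformly for $|z|\geqslant a$.*

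(b) *Let $\mathcal O$ be a bounded domain whose closure avoids $\mathcal E$ and which contains the ring $\mathcal O_0:=y(\{2a<|z|<3a\})$. For small $\theta>0$, the function $y\mapsto Q_\theta(s_0+\theta Z(y))$ continues holomorphically from $\mathcal O_0$ to $\mathcal O$. The continuation converges uniformly to $Q_*$ as $\theta\to0$.* □

*Proof.* In (10), (11), make three substitutions:

- treat $Q$ as a free matrix variable;
- replace $Q^\sim$ with $Q_\theta^\sim(s)$;
- replace $\theta R_f$ with $\zeta\xi\eta^{\rm T}+\theta\widetilde R$, where $\zeta$ is a new complex variable.

The difference $\chi-\chi_\theta(s)$ becomes a function $\mathcal G(s,\theta,\zeta,Q)$. By Theorem 1(a), it is holomorphic for $(s,\theta)$ near $(s_0,0)$ wherever the determinant $\Delta$ does not vanish. Moreover, $\mathcal G(s,0,0,Q)=Q$.

The equation $\mathcal G=0$ therefore has a unique small solution $\widehat Q(s,\theta,\zeta)$, which is bounded and holomorphic for $|s-s_0|<3\rho$, $|\zeta|\leqslant1/a$ and small $\theta$, with suitable $\rho$ and $a$. We take $\rho$ so small that Theorem 1(a) applies and the ring $\rho<|s-s_0|<3\rho$ lies in $\mathcal C_\rho\cap(-\mathcal C_\rho)$. On this ring, $Q_\theta(s)=O(\theta)$ solves $\mathcal G=0$ with $\zeta=\theta/(s-s_0)$. Hence
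$$Q_\theta(s)=\widehat Q\big(s,\theta,\theta/(s-s_0)\big),$$
which provides the continuation in (a).

Now set $(s,\theta)=(s_0,0)$. By (10), (14), the arguments of $f_1,f_2$ become $ug^{\rm T}$ and $uh^{\rm T}$, where $u=\zeta T_2(G\xi+QC\xi)$. Take $\zeta=1/Z(y)$ and $Q=Q_*(y)$. Then (17) gives $u=yv$ and $T_2^\sim u=yG\xi$. Lemma 2 yields
$$\mathcal G=Q_*+\frac{yG\xi}{\omega}\big(b+(g+\kappa h)^{\rm T}T_2Q_*\big),\qquad \omega=1-y(g+\kappa h)^{\rm T}v.$$
The expression in brackets equals $\omega b$, so
$$\mathcal G\big(s_0,0,1/Z(y),Q_*(y)\big)=0. \tag{18}$$
Since $Q_*(0)=0$, uniqueness gives $\widehat Q(s_0,0,1/z)=Q_*(y(z))$ for large $|z|$. This proves (a), after increasing $a$ if necessary.

Along the curve (18), both $\Delta$ and $\det\partial_Q\mathcal G$ are meromorphic in $y\in\mathbb C$ and equal $1$ at $y=0$. Let $\mathcal E$ consist of their zeros and poles, those of $Z$, and the poles of $\sigma(\beta y)$. Increase $a$ so that $y(z)$ avoids $\mathcal E$ for $a\leqslant|z|<\infty$.

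The implicit function theorem applies uniformly over the compact closure of $\mathcal O$, where $Z$ is bounded. For small $\theta$, the equation
$$\mathcal G\big(s_0+\theta Z(y),\theta,1/Z(y),Q\big)=0$$
thus has a unique solution near $Q_*(y)$. This solution is holomorphic in $y$ and converges uniformly to $Q_*$. On $\mathcal O_0$ it coincides with the function in (a), by uniqueness. ∎

**Theorem 2.** *Let $s_0$ be an eigenvalue of $A_f$ which is a simple root of $p$. Then the optimal closed loop satisfies*
$$\lim_{\theta\to0+}\theta F_\theta(s_0+\theta z)=y(z)\,v\eta^{\rm T}B_f \tag{19}$$
*locally uniformly for $|z|\geqslant a$. If $\gamma\ne0$, then, for all sufficiently small $\theta>0$, the analytic continuation of $Q_\theta$ is multivalued. In particular, the optimal controller is irrational.* □

*Proof.* By (9), $F=(N+SC)R_fB_f+SD$. The limit (19) follows from Lemma 3(a), (14) and (17).

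Let $\gamma\neq0$. Then $v\ne0$ by (15), and hence $G\xi\ne0$. The expansion $Z(y)=1/y-\alpha-\gamma y/3+O(y^3)$ shows that $Z$ is not a Möbius transformation. Being meromorphic on $\mathbb C$, it is therefore not injective.

By the open mapping theorem, there is a closed disc $\mathcal U$ on which $Z$ has two holomorphic inverse branches $y_1,y_2$ with disjoint images avoiding $\mathcal E$. In particular, $0\notin\mathcal U$. Since $\mathbb C\setminus\mathcal E$ is connected, we can choose $\mathcal O$ in Lemma 3(b) to contain both images.

Fix a vector $e$ with $e^{\rm T}G\xi=1$, and put $q_\theta:=e^{\rm T}Q_\theta C\xi$. Let $\widetilde q_\theta$ be the continuation of $q_\theta(s_0+\theta Z(y))$ to $\mathcal O$. By (17), uniformly on $\mathcal U$,
$$\widetilde q_\theta(y_1(z))-\widetilde q_\theta(y_2(z))\longrightarrow z\big(y_1(z)-y_2(z)\big)\ne0. \tag{20}$$
Two continuations of $Q_\theta$ thus take different values at the same point $s_0+\theta z$. ∎

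For the LQG controller, the limit in (19) has $1/z$ in place of $y(z)$. In the commutative case $h=0$, so $\gamma=0$ and $y(z)=1/(z+\alpha)$. This is the classical displacement of a pole.

If $\gamma=\beta^2\ne0$, then $y(z)$ is the Cauchy transform of the uniform distribution on the segment with endpoints $-\alpha\pm i\beta$. For general $\gamma$ and $\beta\neq0$, the last term in (16) is $\gamma/\beta^2$ times the $R$-transform [18] of the centred uniform distribution. The broadened pole thus has the shape of a formal free convolution power of that distribution.

## 6. Excess cost of finite-order controllers

We use two standard facts of potential theory [19].

- *Bernstein's inequality.* A polynomial of degree at most $j$ which is bounded by $1$ on the circle $|s-s_1|=t$ is bounded by $(|s-s_1|/t)^j$ outside it.
- *The two-constants theorem.* Suppose a holomorphic function is bounded by $\mu$ on a domain and by $\epsilon\mu$ on a closed disc in it, with $\epsilon\leqslant1$. Then it is bounded by $\epsilon^\delta\mu$ on a given compact subset, where $\delta>0$ depends only on the three sets.

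**Theorem 3.** *Suppose an eigenvalue $s_0$ of $A_f$ is a simple root of $p$, and $\gamma\ne0$ in (15). Then there are $\theta_1,c_1>0$ such that*
$$\theta^{c_1k}\leqslant\upsilon_k(\theta)-\upsilon_\infty(\theta)\leqslant\theta^{c_2k},\qquad c_2:=\frac1{4n\min(d,r)}, \tag{21}$$
*for all $0<\theta<\theta_1$ and all $k\geqslant n$.* □

*Proof.* For the upper bound, truncate (12) after $j:=\lfloor c_2(k-n)\rfloor$ terms. The sum has a common denominator of degree $4nj$, so its McMillan degree is at most $j/c_2$. The corresponding controller has order at most $k$. By Theorem 1, for small $\theta$ its excess cost is at most
$$4\theta(c\theta)^{2j+2}\leqslant\theta^{j+2}\leqslant\theta^{c_2k}.$$

For the lower bound, let $Q$ be the parameter of a controller of order at most $k$. Its McMillan degree is at most $2k$. We show that the inequality
$$\|Q-Q_\theta\|_2\leqslant\theta^{\ell k} \tag{22}$$
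is impossible if $\ell$ is a sufficiently large constant. Below, the constants $c\geqslant1$ and $\delta,\delta'>0$, and the smallness requirements on $\theta$, are independent of $k$, $\ell$ and $Q$. The constants are also independent of $\theta$.

We keep the objects $e,q_\theta,\widetilde q_\theta,\mathcal U,\mathcal O$ from the proof of Theorem 2. Write $e^{\rm T}QC\xi=p_1/p_2$ with polynomials of degree at most $2k$, normalised by
$$\max_{|s-s_0|\leqslant a\theta}|p_2(s)|=1, \tag{23}$$
and put $\mathcal R:=p_2q_\theta-p_1$.

*Step 1: from the right half-plane to a fixed circle about $s_0$.* Fix a large open disc containing the discs $|s-2|\leqslant1$ and all those removed in $\mathcal C_{3\rho}$. On it, Bernstein's inequality gives $|p_2|\leqslant(c/\theta)^{2k}\leqslant\theta^{-3k}$.

Point evaluations in the right half-plane are bounded on $\mathcal H_2$. Hence (22) implies
$$|\mathcal R|\leqslant\theta^{(\ell-4)k},\qquad |p_1|\leqslant c\,\theta^{-3k}\qquad\text{for }|s-2|\leqslant1.$$
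Applying Bernstein's inequality to $p_1$, we obtain $|\mathcal R|\leqslant\theta^{-4k}$ on the intersection of $\mathcal C_\rho$ with the large disc. The two-constants theorem now gives
$$|\mathcal R|\leqslant\theta^{2\ell'k}\quad\text{for }|s-s_0|=2\rho,\qquad 2\ell':=\delta\ell-4, \tag{24}$$
where $\ell$ is taken so large that $\ell'>0$.

*Step 2: passage to the scale $\theta$.* Expand $\mathcal R=\sum_{j\in\mathbb Z}r_j(s-s_0)^j$ in the annulus of Lemma 3(a). By (24), $|r_j|\leqslant\theta^{2\ell'k}(2\rho)^{-j}$ for all $j$. The polynomial $p_1$ does not contribute to the coefficients with $j<0$. For those, (23) therefore gives the second bound $|r_j|\leqslant c(a\theta)^{-j}$.

Let $3a\theta\leqslant\rho$, and consider the ring $2a\theta\leqslant|s-s_0|\leqslant3a\theta$. Since $2\rho\leqslant1\leqslant a$, the first bound shows that each term with $j\geqslant-\ell'k$ is at most $\theta^{\ell'k}2^{-|j|}$ there. The second shows that each remaining term is at most $c\,2^{-|j|}$. Thus
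$$|\mathcal R|\leqslant c\,2^{-\ell'k}\qquad\text{for }2a\theta\leqslant|s-s_0|\leqslant3a\theta. \tag{25}$$

*Step 3: comparison of two sheets.* By (23), (25) and the boundedness of $q_\theta$, both $p_1$ and $p_2$ are at most $c^k$ on this ring. Regard them as polynomials in $z=(s-s_0)/\theta$. By Bernstein's inequality, they are at most $c^k$, with a larger $c$, on the bounded set $Z(\mathcal O)$.

Consequently, the holomorphic function
$$\widetilde{\mathcal R}(y):=p_2(s_0+\theta Z(y))\,\widetilde q_\theta(y)-p_1(s_0+\theta Z(y))$$
is bounded by $c^k$ on $\mathcal O$ and by $c\,2^{-\ell'k}$ on $\mathcal O_0$. By the two-constants theorem, it is at most $c^k2^{-\delta'\ell'k}$ on $y_1(\mathcal U)\cup y_2(\mathcal U)$.

Subtracting its values at $y_1(z)$ and $y_2(z)$ eliminates $p_1$. In view of (20),
$$|p_2(s_0+\theta z)|\leqslant c^k2^{-\delta'\ell'k},\qquad z\in\mathcal U.$$
A last application of Bernstein's inequality and (23) give $1\leqslant(c\,2^{-\delta'\ell'})^k$, which is false for large $\ell$.

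Fix such an $\ell$. Since (22) fails, (13) bounds the excess cost from below by $\frac14\theta^{2\ell k+1}\geqslant\theta^{(2\ell+2)k}$. ∎

It remains to show that the hypothesis of Theorem 3 is typical. We do so for the conventional cost
$$V^{\rm T}V=X^{\rm T}\Pi_1X+U^{\rm T}\Pi_2U,\qquad \Pi_1\succ0,\quad\Pi_2\succ0, \tag{26}$$
where $U$ is the control before the normalisation $K^{\rm T}K=I_d$. The Kalman filter does not depend on these weights.

**Theorem 4.** *Suppose $E\ne0$, and $A_f$ has a simple eigenvalue $s_0$ which is not an eigenvalue of $A$. Then the hypothesis of Theorem 3 holds on an open set of full measure in the space of weights (26). For each such pair of weights and all sufficiently small $\theta>0$, no finite-dimensional controller attains $\upsilon_\infty(\theta)$, and (21) holds.* □

*Proof.* Put $E_2:=E\Pi_2^{-1}E^{\rm T}$. The regulator ARE becomes $A^{\rm T}\Sigma+\Sigma A+\Pi_1=\Sigma E_2\Sigma$, with $A_c=A-E_2\Sigma$. By the implicit function theorem, its stabilising solution is real analytic in $(\Pi_1,E_2)$. As $A$ is Hurwitz, this includes singular positive semi-definite values of these matrices.

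Let $o:=R_f^\sim(s_0)C^{\rm T}C\xi$. From (10), (14) and $N^{\rm T}K=0$,
$$w_1=v+N(Po-\xi),\qquad w_2=N\Theta o,\qquad N^{\rm T}v=\Pi_1t,\qquad t:=R_c(s_0)E_2\Sigma\xi.$$
Substitution in (15) gives
$$\gamma=(\eta^{\rm T}\Theta\Pi_1t)^2+l(\Pi_1)^{\rm T}\Pi_1t, \tag{27}$$
where the vector $l(\Pi_1)$ is linear in $\Pi_1$ and independent of $\Pi_2$. Hence $\gamma\det(s_0I-A_c)^3$ extends to a real analytic function on the connected set of weights, and it vanishes whenever the determinant does. It suffices to show that this function is not identically zero. By continuity, we may test it at a singular $\Pi_1$.

Take $\Pi_1=xx^{\rm T}$ and $\Pi_2=\Pi/\epsilon$, and let $\epsilon\to0+$. Then $A_c\to A$, so $\det(s_0I-A_c)\ne0$ for small $\epsilon$. Also,
$$\Sigma\to\Sigma_0:=\int_0^\infty \mathrm e^{\tau A^{\rm T}}xx^{\rm T}\mathrm e^{\tau A}d\tau,\qquad x^{\rm T}t=\epsilon\,x^{\rm T}R(s_0)E\Pi^{-1}E^{\rm T}\Sigma_0\xi+O(\epsilon^2).$$

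Let $u$ be a nonzero column of $E$. None of the three polynomials $\eta^{\rm T}\Theta x$, $x^{\rm T}R(s_0)u$ and $u^{\rm T}\Sigma_0\xi$ in $x$ vanishes identically. For the third, the matrix of the quadratic form is the image of $\frac12(u\xi^{\rm T}+\xi u^{\rm T})\ne0$ under an invertible Lyapunov operator.

Choose a real $x$ for which all three are nonzero. The coefficient of $\epsilon$ above is then a nonzero linear function of $\Pi^{-1}$, and we choose $\Pi\succ0$ at which it does not vanish. Thus $x^{\rm T}t$ is nonzero and tends to zero. By (27), $\gamma$ is a quadratic polynomial in $x^{\rm T}t$ whose coefficients are independent of $\epsilon$ and whose leading coefficient is $(\eta^{\rm T}\Theta x)^2\neq0$. Hence $\gamma\ne0$ for small $\epsilon$. ∎

Under these conditions, every controller of the plant order, as sought in [11], is strictly suboptimal. The lower bound in (21) also shows that the factorial decay in the cascade of [12] has no counterpart in synthesis, whichever design method is used.

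## 7. Finite-order controllers at arbitrary risk sensitivity

We now remove the restriction on $\theta$. Suppose there is one sensor and one penalised plant variable $x^{\rm T}X$:
$$r=1,\qquad N=ex^{\rm T},\qquad e\in\mathbb R^\nu,\quad |e|=1. \tag{28}$$
The numbers of modes and actuators are arbitrary. This setting includes the regulation cost $(x^{\rm T}X)^2+|U|^2$ and, for $E=0$, the filtering cost $(x^{\rm T}X+U)^2$.

**Lemma 4.** *Let $\mathfrak S$ be a connected finite branched covering of the open left half-plane. Let $\psi_1,\dots,\psi_j$ be distinct meromorphic functions on $\mathfrak S$ which tend to zero as $s\to\infty$ and whose imaginary parts tend to zero as $s$ approaches $i\mathbb R$. Then $\mathrm e^{\psi_1},\dots,\mathrm e^{\psi_j}$ are linearly independent over the field of meromorphic functions on $\mathfrak S$.* □

*Proof.* Each difference $\psi_i-\psi_l$ with $i\neq l$ has a pole. Otherwise its imaginary part would vanish by the maximum principle, so the difference would be constant and hence zero. Therefore $\mathrm e^{\psi_i-\psi_l}$ is not meromorphic.

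The rest is the classical argument for exponentials. Take a shortest nontrivial relation, divide it by one of its terms, and differentiate with respect to $s$. The resulting relation is shorter, so each of its terms vanishes. The ratio of two terms of the original relation is thus constant. This makes some $\mathrm e^{\psi_i-\psi_l}$ meromorphic, a contradiction. ∎

**Theorem 5.** *In the setting (28), suppose that*

(i) $e^{\rm T}H_1\not\equiv0$;

(ii) $C\Theta x\ne0$ *or* $CA^{-1}\Theta x\ne0$;

(iii) *either $\nu=1$, or $B_x\Omega B_x^{\rm T}\succ0$, where $B_x:=\begin{bmatrix}x^{\rm T}B\\D\end{bmatrix}$.*

*Let $\theta>0$ be arbitrary, and let $\mathcal K$ be an admissible finite-dimensional controller with $\mathrm{Tr}\,\Psi\not\equiv0$. Then there are $u\in\mathbb R^d$ and $t>0$ such that the controller $\mathcal K+\epsilon u/(s+t)$ is admissible and has a strictly smaller cost for all small $\epsilon>0$.*

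*If, in addition, $C\Theta x=0$ and $x^{\rm T}A\Theta x\ne0$, then $\mathrm{Tr}\,\Psi\not\equiv0$ for every stabilising controller. In that case, no finite-dimensional controller attains $\upsilon_\infty(\theta)$ at any $\theta>0$.* □

*Proof.* Put $H_0:=CRE$ and $\mathcal S:=\mathcal K(1-H_0\mathcal K)^{-1}$. The function $\mathcal S$ is stable and strictly proper, and
$$F=TF_0,\qquad T:=[\,e\ \ H_1\mathcal S\,],\qquad F_0:=\begin{bmatrix}x^{\rm T}RB\\H_2\end{bmatrix}.$$
Let $\Phi_0:=F_0F_0^\sim$. By (2), (3),
$$\Psi_0:=F_0JF_0^\sim=\begin{bmatrix}x^{\rm T}(R\Theta+\Theta R^\sim)x&\Gamma_0\\-\Gamma_0^\sim&0\end{bmatrix},\qquad \Gamma_0:=x^{\rm T}\Theta R^\sim C^{\rm T}.$$
Here $\Gamma_0(0)=CA^{-1}\Theta x$, and $s\Gamma_0(s)\to C\Theta x$ as $s\to\infty$. Thus $\Gamma_0\not\equiv0$ by (ii). Furthermore,
$$\mathrm{Tr}\,\Psi=\psi-\psi^\sim,\qquad \psi:=(x^{\rm T}+e^{\rm T}H_1\mathcal SC)R\Theta x. \tag{29}$$
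If $C\Theta x=0$, the stable function $\psi$ equals $s^{-2}x^{\rm T}A\Theta x+O(s^{-3})$. This reduces the last assertion of the theorem to the first.

Small perturbations $\epsilon u/(s+t)$ preserve stability and (5). Their first-order effect is
$$\delta\mathcal S=(I+\mathcal SH_0)\,\delta\mathcal K\,(1+H_0\mathcal S).$$
Suppose the derivative of the cost vanishes for all $u$ and $t>0$. The functions $1/(s+t)$ span a dense subspace of $\mathcal H_2$. By (7), the function $(I+\mathcal SH_0)^\sim\widehat\chi\,(1+H_0\mathcal S)^\sim$ is therefore orthogonal to $\mathcal H_2$, where
$$\widehat\chi:=H_1^\sim\big(f_1(\theta\Phi,\theta\Psi)F+f_2(\theta\Phi,\theta\Psi)FJ\big)H_2^\sim.$$
Hence $\widehat\chi$, which is holomorphic near $i\mathbb R$, extends meromorphically to the left half-plane.

By (i), we can choose $u$ with $w:=(e^{\rm T}H_1u)^\sim\not\equiv0$. Let $\partial$ denote the derivative at $\epsilon=0$ when $\mathcal S^\sim$ is replaced with $\mathcal S^\sim+\epsilon u^{\rm T}$ while $\mathcal S$ is fixed. Put $\Delta:=\Delta(\theta\Phi,\theta\Psi)$ and $\tau:=i\,\mathrm{Tr}\,\Psi$. Then
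$$\partial\Delta+\varkappa\Delta=0,\qquad \partial\tau=i\Gamma_0w\not\equiv0, \tag{30}$$
where $\varkappa:=\theta u^{\rm T}\widehat\chi$ is meromorphic in the left half-plane. We derive a contradiction in each of two cases.

*Case 1: the rational matrix $T$ has rank two.* Then $\nu\geqslant2$. Let $\Pi:=T^\sim T$. By Sylvester's determinant identity, $\Delta=\Delta(\theta\Phi_0\Pi,\theta\Psi_0\Pi)$.

At all but finitely many frequencies, $\Pi\succ0$ and the Hermitian matrix $i\Psi_0$ has the determinant $-|\Gamma_0|^2<0$. Thus $\Lambda:=i\Psi_0\Pi$ has eigenvalues $(\tau\pm\mu)/2$ of opposite signs, where $\mu^2$ is rational and $\mu>|\tau|$.

With $\Xi:=\Phi_0(i\Psi_0)^{-1}$, expansion in an eigenbasis of $\Lambda$ gives
$$\begin{aligned}\Delta&=\det\Big(\tfrac12(I-\Xi)\mathrm e^{\theta\Lambda}+\tfrac12(I+\Xi)\mathrm e^{-\theta\Lambda}\Big)\\&=c_+\mathrm e^{\theta\tau}+c_-\mathrm e^{-\theta\tau}+d_+\mathrm e^{\theta\mu}+d_-\mathrm e^{-\theta\mu}.\end{aligned}$$
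The coefficients $d_\pm$, $\partial d_\pm$ and $\partial\mu$ are rational in $s$ and $\mu$. The coefficients $c_\pm=\frac14\det(I\mp\Xi)$ do not depend on the controller, so $\partial c_\pm=0$. They are not identically zero, because by (iii),
$$\lim_{\lambda\to\infty}\lambda^2\det(\Phi_0\pm i\Psi_0)(i\lambda)=\det(B_x\Omega B_x^{\rm T})>0.$$

The four exponents are distinct since $\tau\not\equiv0$. Apply Lemma 4 to (30) on the covering of the left half-plane generated by $\mu$. It gives $c_\pm(\varkappa\pm\theta\partial\tau)=0$. Hence $\partial\tau\equiv0$, contrary to (30).

*Case 2: $T$ has rank one.* Then $F=eF_1$ for a row $F_1$, and $F_1JH_2^\sim=\Gamma_0$. With $\phi:=\mathrm{Tr}\,\Phi$, we have, also after perturbing $\mathcal S^\sim$,
$$\Delta=c_+\mathrm e^{\theta\tau}+c_-\mathrm e^{-\theta\tau},\qquad c_\pm:=\frac{\tau\mp\phi}{2\tau}.$$
Lemma 4 gives $\partial c_\pm+(\varkappa\pm\theta\partial\tau)c_\pm=0$. Eliminating $\varkappa$ and using $c_++c_-=1$, we obtain $\partial c_++2\theta c_+c_-\partial\tau=0$. Since $\partial\phi=F_1H_2^\sim w$, this becomes the rational identity
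$$i\big(\phi+\theta(\tau^2-\phi^2)\big)\Gamma_0=\tau F_1H_2^\sim. \tag{31}$$

The function $\tau$ is odd by (29), and $|\Gamma_0|^2\leqslant\phi|H_2|^2$ on $i\mathbb R$. At $s=0$ we have $\Psi=0$, so (5) gives $\theta\phi<1$, while (31) gives $\phi(1-\theta\phi)\Gamma_0=0$. Therefore $\Gamma_0(0)=0$, that is, $CA^{-1}\Theta x=0$.

At infinity, the odd rational function $\tau=O(s^{-2})$ is in fact $O(s^{-3})$. The right-hand side of (31) is thus $O(s^{-4})$. If $C\Theta x\ne0$, the modulus of the left-hand side is at least a positive multiple of $|s|^{-3}$ for large $s\in i\mathbb R$. Hence $C\Theta x=0$ as well, contrary to (ii).

The derivative of the cost is therefore nonzero for some $u$ and $t$. Changing the sign of $u$ if necessary completes the proof. ∎

## 8. Two examples

In both examples, $n=2$, $m=4$, $\Theta=\mathbf J$, $C=[1\ 0]$ and $D=[1\ 0\ 0\ 0]$. The conditions (2) are verified directly.

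*Filtering for a lossy parametric amplifier.* Let
$$A=\begin{bmatrix}-1&0\\0&-4\end{bmatrix},\quad B=-\begin{bmatrix}1&2&0&0\\0&0&1&2\end{bmatrix},\quad E=0,\quad N=[1\ 1],\quad K=1.$$
Then $P=\mathrm{diag}(2,\frac58)$, $A_f=\mathrm{diag}(-2,-4)$, $G=N$ and $T_2=1$. At $s_0=-2$,
$$g=2,\quad h=v=1,\quad w_1=\tfrac12,\quad w_2=-\tfrac14,\qquad \alpha=\tfrac34,\quad\beta=\gamma=1.$$
Hence $Z(y)=\cot y-\frac34$, and
$$y(z)=\frac12\int_{-1}^1\frac{dt}{z+\frac34-it}.$$
To leading order, the filter pole is spread uniformly over the segment with endpoints $-2-\frac34\theta\pm i\theta$. The bounds (21) hold for small $\theta$.

Conditions (i)–(iii) of Theorem 5 also hold, with $C\Theta x=1$. By (29), the only filter with $\Psi\equiv0$ is $\mathcal K=-3/(s+4)$. It is admissible for $\theta<16/25$, and for this filter,
$$\widehat\chi=\frac{4(s+1)(4-s)}{(1-s)(16-25\theta-s^2)}.$$
This function is orthogonal to $\mathcal H_2$ only at $\theta=3/5$. Thus no finite-dimensional filter is optimal at any $\theta\ne3/5$. At $\theta=3/5$ the exceptional filter is stationary, so the exception in Theorem 5 cannot be removed by a first-order argument.

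*Position control of a damped oscillator.* Let
$$A=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\quad B=\begin{bmatrix}0&\sqrt2&0&0\\0&0&-1&\sqrt2\end{bmatrix},\quad E=\begin{bmatrix}0\\1\end{bmatrix},\quad V=\begin{bmatrix}X_1\\U\end{bmatrix}.$$
Then
$$e^{\rm T}H_1=\frac1{(s+1)^2+1},\quad C\Theta x=0,\quad CA^{-1}\Theta x=\tfrac12,\quad x^{\rm T}A\Theta x=-1,$$
and $B_x\Omega B_x^{\rm T}=\mathrm{diag}(2,1)$. By Theorem 5, at every $\theta>0$, every admissible finite-dimensional controller for this plant is improved by one additional state.

## 9. Conclusion

For stable plants satisfying the conditions of Theorem 4, almost all weights and small risk sensitivity, the optimal LTI measurement-based controller for the QEF rate is an infinite cascade with no finite-dimensional realisation. Noncommutativity turns a Kalman filter pole into a multivalued singularity with the explicit shape (16). As a result, the order required for a small excess cost $\varepsilon$ is $\ln\varepsilon/\ln\theta$ up to constant factors, and truncation of the cascade (12) achieves this order. For one sensor and one penalised plant variable, the conditions of Theorem 5 exclude finite-dimensional optima at every risk sensitivity.

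The best exponent in (21) has not been determined here. Nor have we treated state weights of higher rank at large $\theta$, or the corresponding questions for coherent controllers.
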